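# A SHORT PROOF OF A CORRECTED RECOVERY BOUND FOR THE SCRAMBLED BLOCK HADAMARD ENSEMBLE WITH DENSE BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan, Do and Tran stated that $l_1$ minimization recovers a fixed length-$N$ signal, $K$-sparse in an orthonormal basis with entries $\mathcal O(N^{-1/2})$, from $\mathcal O(K\sqrt{N/B}\log^2N)$ scrambled block Hadamard measurements with block size $B$. As printed, this is false for large blocks. Under the same assumptions, we give a short proof that $\mathcal O(K\log^2N+B\log N)$ measurements suffice with probability $1-1/N$, and we show that the second term cannot be dropped. The stated bound follows whenever $B^3\le K^2N\log^2N$. If the signal mean is also measured, it follows for every $B$. The proof builds dual certificates one row at a time, and the only result it quotes is Hoeffding's inequality.

***Index Terms***— Compressed sensing, Hadamard transform, dual certificate, Kaczmarz iteration

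## 1. INTRODUCTION

Compressed sensing recovers a sparse signal from few linear measurements by convex optimization [1, 2]. For images, the measurement operator must also be cheap to store and apply. The scrambled block Hadamard ensemble (SBHE) of Gan, Do and Tran [3] was designed for this purpose. It permutes the $N$ pixels, transforms them in blocks of length $B$, and keeps $M$ random outputs.

The main theorem of that paper [3, Theorem 2] concerns a fixed signal that is $K$-sparse in a *dense* orthonormal basis, one with entries $\mathcal O(N^{-1/2})$. It asserts exact recovery with high probability when

$$M\ge C\,K\sqrt{N/B}\,(\log N)^2. \tag{1}$$

The proof is only outlined there. We take "high probability" to mean $1-\mathcal O(1/N)$, the level used in [3, Eq. (5)].

This statement needs a correction. With the usual Hadamard matrix, only one row in $B$ responds to a constant image, and for large $B$ a sample of size (1) may miss all such rows. We prove the theorem, for arbitrary signs and for real or complex dense bases, whenever

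$$B^3\le K^2N(\log N)^2. \tag{2}$$

At the above probability level and for $M\le N/2$, this is the whole range in which the statement is true, up to a constant factor. If the sum of the pixels is supplied as one extra measurement, we prove it for all $B$. In both cases we obtain a bound at least as strong as (1).

The simplification lies in the recovery argument, which we prove from scratch. It uses one iteration and one inequality for a single step of that iteration. It needs no matrix or vector concentration, no singular value estimate and no division of the rows into batches.

Section 2 fixes the model and reviews earlier proofs. Section 3 proves the recovery bound, Section 4 gives the counterexample, and Section 5 concludes.

## 2. BACKGROUND

Let $N\ge2$ and $x=\Psi f$, where $f\in\mathbb C^N$ is fixed and has support $T$ of size $K\ge1$. The matrix $\Psi$ is orthogonal or unitary, and

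$$\max_{k,j}|\Psi(k,j)|\le\alpha_0/\sqrt N. \tag{3}$$

Necessarily $\alpha_0\ge1$. The SBHE is

$$\Phi=\mathbf Q_M\mathbf W\mathbf P_N. \tag{4}$$

Here $\mathbf W$ is block diagonal, and each block is a $B\times B$ Hadamard matrix $\mathbf W_B$, scaled to have entries $\pm B^{-1/2}$. The matrix $\mathbf P_N$ acts by $(\mathbf P_Nx)(k)=x(\pi(k))$ for a uniformly random permutation $\pi$. Independently, $\mathbf Q_M$ selects a uniformly random set of $M\le N$ rows. *Recovery* means that $f$ is the unique solution of

$$\min_g\|g\|_1\quad\text{subject to}\quad\Phi\Psi g=\Phi x. \tag{5}$$

We prove uniqueness over $\mathbb C^N$, which for real $f$ implies uniqueness over $\mathbb R^N$.

Earlier arguments bound the entries of $\mathbf U=\mathbf W\mathbf P_N\Psi$ and then appeal to a general recovery theorem.

- **The original outline** [3] combines Chatterjee's inequality for permutations [4] with the theorem of Candès and Romberg [5]. The latter assumes that $f$ has random signs.
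- **Structurally random matrices** [6] extend the construction. That paper already has coherence bounds independent of $B$ for dense bases. For permutations it assumes that the transform rows sum to zero, and it advises keeping the averaging row when the signal has nonzero mean. We take the idea of measuring the mean from there.
- **The golfing scheme** of Gross [7], as used by Candès and Plan [8], is the simplest earlier route we know for arbitrary signs. It rests on four estimates derived from the scalar, vector and matrix Bernstein inequalities. It also uses batches of different sizes, with spare batches to replace those that fail.

Our iteration is golfing with batches of one row, or equivalently a damped form of the randomized Kaczmarz method [9]. Inexact certificates come from [7, 8]. The view of golfing as gradient descent with fresh samples appears in [10], and an adaptive golfing scheme in [11]. Row conditions that depend on the support are used in [12]. The inequality $1+\xi\ge e^{\xi-\xi^2}$ is a standard device in online learning [13]. Descent potentials have also recently been used for the different problem of restricted isometry [14].

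We have not seen two of our ingredients elsewhere. One is the step size in (9), together with the potential $pe^p$. The other is the use of perturbed sign vectors in Lemma 1 in place of a singular value bound.

*Notation.* We write $\langle u,w\rangle=u^*w$, and $v_S$ for $v$ with its entries outside $S$ set to zero. The $e_k$ are the coordinate vectors and $\mathbf 1$ is the all-ones vector. Let $\Omega$ be the set of fourth roots of unity. For every $w\in\mathbb C$,

$$\max_{\omega\in\Omega}\operatorname{Re}(\bar\omega w)\ge|w|/2. \tag{6}$$

## 3. RECOVERY FROM THE SCRAMBLED BLOCK HADAMARD ENSEMBLE

Section 3.1 proves a recovery result for general random rows. Section 3.2 applies it to the SBHE, and Section 3.3 treats fixed scramblers.

### 3.1. Certificates built one row at a time

**Proposition 1** *Let $S\supseteq T$, and let $a$ be a random vector in $\mathbb C^N$, taking finitely many values, such that*

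$$\mathbb E\,aa^*=I,\qquad\|a_S\|_2^2\le R,\qquad K|a(j)|^2\le R\quad(j\notin S). \tag{7}$$

*Let $L>0$ and $M\ge7RL$, and let $V$ be the span of independent copies $a_1,\dots,a_M$ of $a$. With probability at least $1-32N^2e^{-L/64}$, every nonzero $h\perp V$ satisfies $\|f+h\|_1>\|f\|_1$.*

Let $\sigma(j)=f(j)/|f(j)|$ on $T$ and $\sigma(j)=0$ elsewhere. A *target* is a vector $\tau=\sigma+\omega e_k$ with $k\in S$ and $\omega\in\Omega$. There are at most $4N$ targets. Each is supported in $S$ and has $\|\tau\|_2\le2\sqrt K$. A *certificate* for $\tau$ is a vector $v\in V$ with

$$\|v_S-\tau\|_1<\tfrac12,\qquad\|v_{S^c}\|_\infty<1. \tag{8}$$

The proposition follows from the next two lemmas and a union bound over the targets.

**Lemma 1** *If every target has a certificate, then $\|f+h\|_1>\|f\|_1$ for every nonzero $h\perp V$.*

*Proof.* Choose $k\in S$ maximizing $|h(k)|$. By (6), there is $\omega\in\Omega$ with $\operatorname{Re}(\bar\omega h(k))\le-|h(k)|/2$. Let $v$ be a certificate for $\tau=\sigma+\omega e_k$. Writing $v=\tau+(v_S-\tau)+v_{S^c}$ gives

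$$
\begin{aligned}
0=\operatorname{Re}\langle v,h\rangle
&\le\operatorname{Re}\langle\sigma,h\rangle-\tfrac12|h(k)|+\|v_S-\tau\|_1|h(k)|+\|v_{S^c}\|_\infty\|h_{S^c}\|_1\\
&<\operatorname{Re}\langle\sigma,h\rangle+\|h_{S^c}\|_1.
\end{aligned}
$$

The last inequality is strict because $h(k)\ne0$ or $h_{S^c}\ne0$. Hence

$$\|f+h\|_1\ge\operatorname{Re}\langle\sigma,f+h\rangle+\|h_{S^c}\|_1>\|f\|_1.\qquad\blacksquare$$

**Lemma 2** *Under the assumptions of Proposition 1, each target $\tau$ has a certificate with probability at least $1-8Ne^{-L/64}$.*

*Proof.* Start from $v_0=0$ and define

$$r_t=\tau-(v_t)_S,\qquad p_t=\frac{L\|r_t\|_2}{\sqrt K},\qquad v_{t+1}=v_t+\frac{\langle a_{t+1},r_t\rangle}{R(1+p_t)}\,a_{t+1}. \tag{9}$$

Thus the damping is strong while the residual $r_t$ is large, and it relaxes as the residual shrinks. We have $v_M\in V$ and $p_0\le2L$.

*One step.* Condition on $a_1,\dots,a_t$. Write $a=a_{t+1}$, drop the index $t$, and use primes for time $t+1$. If $r=0$ the iteration has stopped, so suppose $r\ne0$ and put

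$$u=\frac{|\langle a,r\rangle|^2}{R\|r\|_2^2}.$$

Since $r$ is supported in $S$, (7) gives $0\le u\le1$ and $\mathbb Eu=1/R$. Expanding the square,

$$\|r'\|_2^2=\|r\|_2^2\left(1-\frac{2u}{1+p}+\frac{u\|a_S\|_2^2}{R(1+p)^2}\right)\le\|r\|_2^2\left(1-\frac u{1+p}\right).$$

Taking square roots and using $\sqrt{1-y}\le1-y/2$, we get

$$p'\le p\left(1-\frac{u}{2(1+p)}\right). \tag{10}$$

Both halves of (8) will follow from this inequality.

*Inside $S$.* By (10),

$$p'\le p\exp\left(-\frac{u}{2(1+p)}\right),\qquad e^{p'}\le e^p\exp\left(-\frac{pu}{2(1+p)}\right).$$

Multiplying the two gives

$$p'e^{p'}\le pe^p\,e^{-u/2}\le pe^p(1-u/3).$$

So each step multiplies $\mathbb E\,p_te^{p_t}$ by at most $1-1/(3R)$, and

$$\mathbb E\,p_M\le p_0\,e^{2L-M/(3R)}\le p_0\,e^{-L/3}.$$

It follows that $\mathbb E\|r_M\|_1\le\sqrt N\,\|\tau\|_2\,e^{-L/3}\le2Ne^{-L/3}$. By Markov's inequality, $v_M$ violates the first half of (8) with probability at most $4Ne^{-L/3}$.

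*Outside $S$.* Fix $j\notin S$. The increment $\Delta_t=v_{t+1}(j)-v_t(j)$ has conditional mean zero, because $\mathbb E\,\langle a,r\rangle a(j)=r(j)=0$. By (7) and (10),

$$L^2|\Delta_t|^2=\frac{up^2}{(1+p)^2}\cdot\frac{K|a(j)|^2}{R}\le\frac{up}{1+p}\le\min\{1,\;2(p-p')\}.$$

Fix $\omega\in\Omega$ and put $\xi_t=\frac L{16}\operatorname{Re}(\bar\omega\Delta_t)$. Then $|\xi_t|\le1/16$, and by telescoping,

$$\sum_{t<M}\xi_t^2\le\frac{2p_0}{256}\le\frac L{64}$$

for every outcome. The product $Z=\prod_{t<M}(1+\xi_t)$ is positive and has mean $1$. Since $1+\xi\ge e^{\xi-\xi^2}$ for $|\xi|\le1/2$,

$$Z\ge\exp\left(\frac L{16}\operatorname{Re}(\bar\omega v_M(j))-\frac L{64}\right).$$

The event $\operatorname{Re}(\bar\omega v_M(j))\ge1/2$ therefore forces $Z\ge e^{L/64}$, and so has probability at most $e^{-L/64}$. By (6) and a union bound over $j$ and $\omega$, the second half of (8) fails with probability at most $4Ne^{-L/64}$. $\blacksquare$

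### 3.2. Performance bound for the SBHE

We use one classical inequality.

**Theorem 1** (Hoeffding [15, Theorems 2 and 4]) *Let $X$ be the sum of $n\ge1$ numbers drawn uniformly without replacement from a finite list in $[-\alpha,\alpha]$. For $y>0$,*

$$\mathbb P\{X-\mathbb EX\ge y\}\le\exp\left(-\frac{y^2}{2n\alpha^2}\right).$$

Let $b_i=\sqrt N\,\mathbf U^*e_i$ be the conjugated and rescaled rows of $\mathbf U$. We separate the part of each row that measures the signal mean:

$$b_i=s_im+z_i,\qquad m=\frac{\Psi^*\mathbf 1}{\sqrt N},\qquad s_i=(\mathbf W\mathbf 1)(i). \tag{11}$$

Here $\|m\|_2=1$ and $s_i^2\le B$. The remainders $z_i$ are small: for every $L>0$,

$$\mathbb P\Big\{\max_{i,j}|z_i(j)|^2>\alpha_0^2L\Big\}\le8N^2e^{-L/32}. \tag{12}$$

To prove (12), fix $i$ and $j$. The numbers $\psi_k=\sqrt N\,\overline{\Psi(k,j)}$ have modulus at most $\alpha_0$ and average $m(j)$. We have

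$$z_i(j)=\sum_k\mathbf W(i,k)\big(\psi_{\pi(k)}-m(j)\big)=\frac{Y_+-Y_-}{\sqrt B},$$

where $Y_\pm$ sums $\psi_{\pi(k)}-m(j)$ over the $k$ with $\mathbf W(i,k)=\pm B^{-1/2}$. Each $Y_\pm$ is a centered sum of at most $B$ draws without replacement. If $|z_i(j)|^2>\alpha_0^2L$, then by (6) one of the eight numbers $\operatorname{Re}(\bar\omega Y_\pm)$ exceeds $\alpha_0\sqrt{BL}/4$. By Theorem 1, each does so with probability at most $e^{-L/32}$. Summing over $i,j$ proves (12).

**Theorem 2** *Let $\Phi$ be the SBHE (4), let $\Psi$ be orthogonal or unitary and satisfy (3), and let $x=\Psi f$ for a fixed $f$ with $K$ nonzero entries. There is an absolute constant $C_0$ such that recovery holds with probability at least $1-1/N$ in each of the following cases:*

*(a) $M\ge C_0(\alpha_0^2K\log N+B)\log N$;*

*(b) $M\ge C_0\,\alpha_0^2K(\log N)^2$, and the constraint $\mathbf 1^T\Psi g=\mathbf 1^Tx$ is added to (5).*

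*Proof.* Put $L=64\log(40N^3)$, and condition on a permutation for which $|z_i(j)|^2\le\alpha_0^2L$ for all $i,j$. Let

$$S=T\cup\{j:|m(j)|^2>1/K\}.$$

Since $\|m\|_2=1$, we have $|S|\le2K$. Hence every vector $sm+z_i$ with $s^2\le\beta$ satisfies the two inequalities in (7) with

$$R=2\beta+4\alpha_0^2KL.$$

To generate $\mathbf Q_M$, draw $M$ independent uniform row indices, and then add uniformly chosen unused indices until $M$ distinct ones are present. By symmetry, the resulting set is uniform. Any feasible point $f+h$ has $h\perp b_i$ for each drawn index $i$.

(a) Take $a=b_i$ with $i$ uniform. Then $\mathbb E\,aa^*=\mathbf U^*\mathbf U=I$, so (7) holds with $\beta=B$.

(b) Now a feasible point also has $h\perp m$, and hence $h\perp z_i\pm m$ for each drawn $i$. Take $a=z_i+\varepsilon m$, with $i$ uniform and $\varepsilon$ an independent random sign. We have

$$\mathbb E\,s_i^2=\frac{\|\mathbf W\mathbf 1\|_2^2}N=1,\qquad\mathbb E\,s_ib_i=\frac{\mathbf U^*\mathbf W\mathbf 1}{\sqrt N}=m.$$

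By (11), $\mathbb E\,z_iz_i^*=I-mm^*$, and so $\mathbb E\,aa^*=I$. Thus (7) holds with $\beta=1$.

In both cases $M\ge7RL$ if $C_0$ is large enough, and Proposition 1 applies. Together with (12), it bounds the failure probability by $40N^2e^{-L/64}=1/N$. $\blacksquare$

**Corollary 1** ([3, Theorem 2], corrected) *In the setting of Theorem 2, let (1) hold with $C=2C_0\alpha_0^2$. If (2) holds, or if the pixel sum is also measured, then recovery holds with probability at least $1-1/N$.*

*Proof.* Condition (2) says that $B\le K\sqrt{N/B}\,\log N$. Since $\alpha_0\ge1$ and $N/B\ge1$, (1) and (2) together imply the bound in (a). The bound in (b) follows from (1) alone. $\blacksquare$

The block size enters the proof of (a) only through $\max_is_i^2$. If $\mathbf W_B$ has equal row sums, then $s_i^2=1$, and (1) suffices for every $B$ without the extra measurement.

### 3.3. Fixed scrambling operators

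For small blocks even Theorem 1 is unnecessary. For any fixed permutation, (3) and the triangle inequality give $|b_i(j)|\le\alpha_0\sqrt B$. Sample the rows as above, and apply Proposition 1 with $S=T$ and $R=\alpha_0^2KB$. Recovery then holds with probability at least $1-1/N$ once

$$M\ge C_1\alpha_0^2KB\log N,$$

where $C_1$ is an absolute constant. This already gives (1) when $B^3\le N(\log N)^2$. For dense bases and random row selection, it also covers the two practical scramblers of [3], and gives $M=\mathcal O(K\log N)$ at the block size $B=32$ used there.

## 4. FAILURE FOR LARGE BLOCKS

The counterexample is a missed-rows argument of the kind used for lower bounds in [1, 8]. It applies to the Walsh–Hadamard block paired with the DCT or Fourier basis.

**Proposition 2** *Suppose that $\mathbf W_B$ has a constant row, that column $j$ of $\Psi$ is constant, and that $f(j)\ne0$. If $B\ge4$ and $M\le N/2$, then (5) fails to recover $f$ with probability at least $e^{-4M/B}$.*

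*Proof.* By orthogonality, all other rows of $\mathbf W_B$ sum to zero. So for every permutation, column $j$ of $\mathbf U$ has exactly $N/B$ nonzero entries. The sample misses all of them with probability

$$\prod_{t=0}^{M-1}\left(1-\frac{N/B}{N-t}\right)\ge\left(1-\frac2B\right)^M\ge e^{-4M/B}.$$

In that event $f-f(j)e_j$ is feasible and has smaller $l_1$ norm than $f$. $\blacksquare$

Take $B=N$, $K=1$ and $M=\lceil C\log^2N\rceil$. For any constant $C$, the failure probability tends to $1$. The unrestricted statement in [3] is therefore false under any reading of "high probability". The error lies in the coherence estimate [3, Eq. (5)]. In this example $\mathbf U$ has entries of modulus $\sqrt{B/N}$, which contradicts that estimate once $B^3/(N\log^2N)\to\infty$.

More generally, in the setting of Proposition 2, failure probability $\mathcal O(1/N)$ requires

$$M\ge\tfrac14B\big(\log N-\mathcal O(1)\big).$$

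So the term $B\log N$ in Theorem 2(a) is needed. Now let $M$ be the least integer satisfying (1), and suppose $M\le N/2$. If $B^3/(K^2N\log^2N)\to\infty$, then $M=o(B\log N)$, and the failure probability is at least $N^{-o(1)}$. Hence (2) is sharp up to a constant factor.

This sharpness refers to success probability $1-\mathcal O(1/N)$. If one asks only for probability tending to $1$, our results do not settle the range of $B^3$ between $K^2N\log^2N$ and $K^2N\log^4N$.

## 5. CONCLUSIONS

For a fixed $K$-sparse signal in a dense orthonormal basis, $\mathcal O(K\log^2N+B\log N)$ SBHE measurements give exact $l_1$ recovery with probability $1-1/N$. The second term disappears when the mean is measured. This proves the bound of Gan, Do and Tran in the range (2), and for all block sizes with one extra measurement. Without some such qualification the bound is false. The batches and Bernstein inequalities of the golfing proof are replaced by the iteration (9) and the one-step estimate (10).
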